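# The Resolution Limit of Uniform Confidence Bands for Pricing Kernels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Options are listed on a strike grid of mesh $\Delta$ and quoted in ticks of size $\delta\le\Delta$. We ask how narrow an honest uniform confidence band for the pricing kernel can then be. The state price density is positive and twice continuously differentiable, the historical density is known, and a band is judged by its area, averaged over a short interval of index levels. With $n$ quotes, every honest band has mean area at least of order $\Delta^2+(\delta/n)^{2/5}$, whatever the law of the additive pricing errors. With one quote per strike and no error except rounding, this order is attained by a band that covers with certainty. For Gaussian errors of known standard deviation $\sigma$, the optimal order has the additional term $\{\sigma(\sigma+\delta)/n\}^{2/9}$, up to a logarithmic factor. The proof shows that most thin curved strips along dilates of the call price curve contain their share of lattice points. The average over index levels cannot be dropped. In an explicit example the optimal width is of order $\Delta\sqrt{\nu}$, where $\nu$ is the least quadratic nonresidue modulo a prime determined by the two grids. (*JEL*: C14, G13)

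KEYWORDS: empirical pricing kernel, confidence band, lower bound, tick size, lattice points

---

Statements about the risk attitudes of investors are often read from the shape of an estimated pricing kernel (PK), the ratio of the state price density (SPD) to the historical density (HD). A uniform confidence band tells us which features of that shape the data support. Härdle, Okhrin, and Wang (2015), henceforth HOW, construct such bands from a local cubic fit to $n$ call prices with independent errors, and they compare bands by their area. For errors of size $\sigma$ and a call price with four derivatives, their width is of order $(\sigma^2/n)^{2/9}$, up to logarithms. By Stone (1982), the exponent cannot be improved for Gaussian errors of fixed size.

A substantial improvement in this smoothness class must therefore come from errors that are smaller or more informative. One error remains even in an ideal market, since prices are recorded in whole ticks. This error is a deterministic function of the curve being estimated, so the independence assumption of HOW does not cover it. We determine how much improvement it leaves room for.

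Suppose that there is one quote per strike and that rounding is the only error. Treating it as an arbitrary error of size $\delta$ gives the width $\Delta^2+\delta^{1/2}$. Treating it, without justification, as independent noise suggests $\Delta^2+(\delta^2\Delta)^{2/9}$. We prove that the optimal area, averaged over index levels, is of order
$$\Delta^2+(\delta\Delta)^{2/5}.$$
For $\delta=\Delta$ the three orders are $\Delta^{1/2}$, $\Delta^{2/3}$ and $\Delta^{4/5}$. Both of our bounds hold at every positive SPD in the interior of the smoothness class.

The closest earlier work is Hall and Raimondo (1998). They approximate a twice differentiable boundary from data on a regular grid by local linear methods. They find that pointwise rates depend on number-theoretic properties of the slope, while the $L^1$ rate is optimal up to a logarithm. To exploit four derivatives we need lattice points in strips of length $w$ and height $w^4$, and such strips are far from straight. In digital geometry, Coeurjolly, Lachaud, and Levallois (2014) estimate the curvature of a $C^3$ boundary at the rate $\Delta^{1/3}$. The exponent $2/5$ is the one suggested by regression with independent errors whose density jumps, see Jirak, Meister, and Reiß (2014). Here it is obtained without independent errors.

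Variances of lattice point counts under a random translation go back to Kendall (1948), and thin annuli were treated by Cheng, Lebowitz, and Major (1994). An option market supplies no such translation, because a change of the index only dilates the price curve. The main step of this article is to make this single parameter suffice.

In finance, rounding has been studied for volatility estimation by Delattre and Jacod (1997) and for implied volatilities by Hentschel (2003). Lim and Zhang (2026) obtain minimax rates from randomly located quotes with independent errors, and Zhuang (2026) computes identified sets from finitely many quotes. We know of no earlier sharp rate for the SPD under rounding.

Section 1 sets up the model. Section 2 gives the lower bound, a band that attains it, and the lattice point theorem behind that band. Section 3 considers a fixed index level, and Section 4 concludes. Formal assumptions and proofs are in the Appendix.

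## 1 PRICING KERNELS FROM ROUNDED OPTION PRICES

Fix a maturity and set the interest rate to zero. Let $S\in[1,2]$ be the observed index level. Let $q$ and $p$ be the SPD and the HD of the gross return, so that the PK is $\mathcal K=q/p$. As in Section 2.2 of HOW, the call price is homogeneous in the index and the strike:
$$C_S(x)=S\,c(x/S),\qquad c(z)=\int (y-z)_+\,q(y)\,dy .$$
Thus $q=c''$, as in Breeden and Litzenberger (1978).

Fix an interval $H=[z_-,z_+]\subset(0,\infty)$, a nondegenerate compact interval $E$ in its interior, and $B>0$. The class $\mathcal Q$ consists of the probability densities on $(0,\infty)$ with mean one that are $C^2$ on $H$ and satisfy
$$\max_{0\le j\le2}\ \sup_H|q^{(j)}|\le B. \tag{1}$$
This is the smoothness assumed by HOW.

The strikes are $x_k=k\Delta$ for $1\le k\le N=\lceil 2z_+/\Delta\rceil$. There are $m$ quotes per strike, hence $n=mN$ in all:
$$Y_{ki}=\delta\left\lfloor\frac{C_S(x_k)+e_{ki}}{\delta}\right\rfloor . \tag{2}$$
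This is the regression model of HOW followed by rounding down. Rounding to the nearest tick only translates the lattice of thresholds, which changes nothing in Theorems 1–4.

### 1.1 Honest Bands and their Area

Fix $0<\alpha<1/2$. A band $[\underline{\mathcal K},\overline{\mathcal K}]$ may depend on $S$, the quotes and auxiliary randomness. It is *honest* if, for every $S$ and every $q\in\mathcal Q$, it contains $q/p$ on all of $E$ with probability at least $1-\alpha$. Its *mean area* at $q$ over an interval $\mathcal S$ of index levels is
$$\mathcal A(q)=\frac1{|\mathcal S|}\int_{\mathcal S}\mathsf E_{q,S}\int_E\{\overline{\mathcal K}(z)-\underline{\mathcal K}(z)\}\,dz\,dS .$$
Coverage is required at each index level, and only the area is averaged. The interval $\mathcal S$ may be as short as $\sqrt\delta$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q,p,B,H,E,\alpha$. We fix a compact interval $E'$ in the interior of $H$ that contains $E$ in its interior, and a sufficiently small constant $w_*>0$.

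All our upper bounds use the following lemma. It says that four accurate prices determine the SPD locally.

**Lemma 1:** *Let $q,\tilde q\in\mathcal Q$ and $u=\tilde C_S-C_S$. Let $z\in E$, $0<w\le w_*$ and $z_j=z+3jw$. If each of the windows $[Sz_j-w,Sz_j+w]$, $j=0,\dots,3$, contains a point where $|u|\le w^4$, then $|\tilde q(z)-q(z)|\lesssim w^2$.*

Proof. The four points are at least $w$ apart and lie within $19w$ of $Sz$. Since $|u^{(4)}|\le2B$, the cubic Taylor polynomial of $u$ at $Sz$ is $O(w^4)$ at these points. Lagrange interpolation gives $u''(Sz)=O(w^2)$, and $u''(Sz)=\{\tilde q(z)-q(z)\}/S$. ■

## 2 LOWER AND UPPER BOUNDS FOR CONFIDENCE BANDS

The first theorem limits what any assumption on the law of the errors can deliver. The errors may be heteroscedastic, dependent, bounded or zero, and their law may be known.

**Theorem 1:** *Assume (A1)–(A5): $\delta\le\Delta$, $q$ is positive on $H$ and satisfies (1) strictly, $p$ is known, $|\mathcal S|\ge\sqrt\delta$, and the law of the errors does not depend on $(q,S)$. Then every honest band satisfies*
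$$\mathcal A(q)\gtrsim\Delta^2+(\delta/n)^{2/5}.$$
*If the errors are independent $\mathrm N(0,\sigma^2)$ as in (A6), then*
$$\mathcal A(q)\gtrsim\Delta^2+(\delta/n)^{2/5}+\{\sigma(\sigma+\delta)/n\}^{2/9}.$$

In particular, the order $(\sigma^2/n)^{2/9}$ is unattainable once $\sigma/\delta\to0$. The proof is a two-point argument of the kind used by Low (1997). Most of the work in this article goes into showing that the bound is sharp.

### 2.1 Confidence Bands based on Block Sums

Let $m=1$, so that $n=N\asymp1/\Delta$, and assume (A6). For each block $I$ of consecutive strikes put $T_I=\sum_{k\in I}Y_k/\delta$, and let $t_I$ be its observed value. Accept $\tilde q\in\mathcal Q$ if
$$\min\{\mathsf P_{\tilde q,S}(T_I\le t_I),\ \mathsf P_{\tilde q,S}(T_I\ge t_I)\}\ge\frac{\alpha}{2n^2}\quad\text{for every block }I. \tag{3}$$
The *block band* is bounded by the pointwise infimum and supremum of $\tilde q/p$ over the accepted densities. If none is accepted, set both limits to zero.

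There are at most $n^2$ blocks, so this band is honest in finite samples. For $\sigma=0$ the accepted densities are exactly those that reproduce all quotes, and coverage is certain. The construction combines multiscale test inversion, as in Davies, Kovac, and Meise (2009), with the consistent reconstruction of Thao and Vetterli (1994).

**Theorem 2:** *Assume (A1)–(A6), so that the errors are Gaussian with known $\sigma\in[0,1]$, and let $m=1$. The block band satisfies*
$$\mathcal A(q)\lesssim\Delta^2+(\delta/n)^{2/5}+\{\sigma(\sigma+\delta)/n\}^{2/9}(\log n)^{1/3}, \tag{4}$$
*and also*
$$\mathcal A(q)\lesssim\Delta^2+(\delta\log n/n)^{2/5}+\{\sigma(\sigma+\delta)\log n/n\}^{2/9}. \tag{5}$$

Combining Theorem 1 with (4) gives the exact order for small errors.

**Corollary 1:** *Under the conditions of Theorem 2, let $\sigma\le(\delta\Delta)^{4/5}(\log n)^{-3/2}$ and $\sigma\le\delta$. This includes $\sigma=0$. Then the smallest mean area of an honest band is of exact order $\Delta^2+(\delta\Delta)^{2/5}$.*

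For $\Delta^4\le\delta\le\Delta$ there are thus three regimes, up to logarithms.

| Size of the errors | Optimal mean area |
|---|---|
| $\sigma\ge\delta$ | $(\sigma^2/n)^{2/9}$, the order of HOW |
| $(\delta/n)^{4/5}\le\sigma\le\delta$ | $(\sigma\delta/n)^{2/9}$ |
| $\sigma\le(\delta/n)^{4/5}$ | $(\delta/n)^{2/5}$ |

The effective variance is $\sigma(\sigma+\delta)$. For small $\sigma$ this is far below the value $\sigma^2+\delta^2/12$ obtained by treating rounding as additional noise.

**Remark** Theorem 1 remains true if $p$ must be estimated from an independent sample. For the upper bound, divide the band for $q$ by an honest band for $p$ that is bounded away from zero. The two error probabilities add, and the bound on the area increases by the width of the band for $p$. For $n_p$ independent returns and a known $C^3$ ball, the usual kernel band has width of order $(\log n_p/n_p)^{3/7}$. The condition $n=O(n_p)$ of HOW no longer ensures that this term is negligible.

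### 2.2 Lattice Points near the Call Price Curve

A rounded quote is especially informative when the true price lies very close to a threshold. The thresholds form the lattice $\mathbb L=\Delta\mathbb Z\times\delta\mathbb Z$. Let $Z^\pm(S,z)$ be the number of points of $\mathbb L$ in the curved strip
$$\mathcal T^\pm(S,z)=\{(x,y):\ |x-Sz|\le w,\ \ \eta/3<\pm\{y-C_S(x)\}<2\eta/3\}.$$
Write
$$\theta=w^5/(\delta\Delta).$$

**Theorem 3:** *Assume (A1), (A2) and (A4). There is a constant $a_0>0$ with the following property. If $\Delta\le w\le w_*$, $\theta\ge1$ and $\eta\ge w^4$, then for either sign*
$$\left|\left\{(S,z)\in\mathcal S\times E':\ Z^\pm(S,z)<a_0\frac{w\eta}{\delta\Delta}\right\}\right|\lesssim|\mathcal S|\,\theta^{-1/2}.$$

For $\eta=w^4$, most strips therefore contain lattice points as soon as their area is a large constant multiple of the area of one lattice cell.

The proof has two cases. If $w^2\le\Delta$, moving the index makes the rounding errors in a window nearly pairwise independent. If $w^2>\Delta$, we use homogeneity. A strip keeps its shape, to accuracy $w^4$, when its base point moves by $w^2$ along a ray from the origin and by $w^3$ across it. This region has area $w^5$, which is just enough to imitate a random translation modulo $\mathbb L$.

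## 3 AN ILLUSTRATION AT A FIXED INDEX LEVEL

In this section $m=1$, $\sigma=0$, and nothing is averaged.

### 3.1 How Wide Can the Band Be?

**Theorem 4:** *Assume (A1)–(A3), $m=1$ and $\sigma=0$. For every $S\in[1,2]$ the block band satisfies*
$$\sup_E(\overline{\mathcal K}-\underline{\mathcal K})\lesssim\Delta^2+\min\{\delta^{1/2},(\delta\Delta)^{1/3}\}.$$

The proof uses the classical device of tangents with rational slope, see Huxley (1996). This local linear argument gives the exponent $1/3$, whereas Theorem 3 gives $2/5$.

### 3.2 Can the Average be Dropped?

It cannot, even for the uniform SPD. For an odd prime $P$, let $\nu(P)$ be the least positive integer that is not a square modulo $P$.

**Theorem 5:** *Assume (A1) and (A3), with $H\subset(0,2)$ and $B>1/2$. Let $q$ be uniform on $(0,2)$, let $S=1$, $m=1$, $\sigma=0$, and let $1/\Delta$ be an integer. The smallest expected area of an honest band at $(q,S)$ is of exact order*

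*(i) $\Delta^2+\delta^{1/2}$, if $\delta=\Delta^2/(4r)$ for a positive integer $r$;*

*(ii) $\Delta\sqrt{\nu(P)}$, if $\delta=P\Delta^2/4$ for a prime $P\equiv3\pmod4$ with $P\le\Delta^{-1/2}$.*

*The same orders hold for the expected maximal width.*

For $\delta=\Delta^2/4$, the best area at $S=1$ is of order $\Delta$. Averaged over $S\in[1,1+\Delta/2]$, it is of order $\Delta^{6/5}$ by Corollary 1. Part (ii) shows that the answer at a fixed index level is arithmetic in nature. Vinogradov's classical conjecture $\nu(P)=P^{o(1)}$ is, for these primes, equivalent to the statement that the optimal width is $\Delta P^{o(1)}$.

## 4 CONCLUSIONS

When prices are quoted in ticks, no law of the additive errors allows a mean area below the order $\Delta^2+(\delta/n)^{2/5}$. The exponent $2/9$ of HOW can therefore be raised to $2/5$ at most. A single rounded quote per strike attains this limit, because the curvature of the call price spreads the rounding errors at most index levels. Gaussian errors connect the two rates through the effective variance $\sigma(\sigma+\delta)$.

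The sharp general result concerns the area of the band, with a known HD and one quote per strike. We have not determined the logarithmic factor in the noise term, the optimal order with repeated noisy quotes, or the optimal maximal width at a typical index level.

## 5 APPENDIX

Assumptions:

(A1) $0<\delta\le\Delta\le\Delta_0$, where $\Delta_0$ is a sufficiently small constant.

(A2) The true density $q\in\mathcal Q$ is positive on $H$ and satisfies (1) with strict inequality.

(A3) The HD $p$ is known, continuous and positive on $E$.

(A4) $\mathcal S\subset[1,2]$ is an interval of length at least $\sqrt\delta$.

(A5) The joint law of the errors $e_{ki}$ does not depend on $q$ or $S$.

(A6) The errors are independent $\mathrm N(0,\sigma^2)$, with known $\sigma\in[0,1]$.

Honesty is always required over all of $\mathcal Q$. Assumption (A2) concerns only the density at which the area is evaluated. Below, $\varepsilon$ and $\varepsilon_k$ are standard normal, $s=\sigma/\delta$, and $\|t\|$ is the distance from $t$ to the nearest integer. The average over $S\in\mathcal S$ is denoted by $\operatorname{Av}$.

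### 5.1 An Averaging Lemma

Put $f_k(S)=C_S(x_k)/\delta$ and
$$D(z)=c(z)-zc'(z)=\int_z^\infty yq(y)\,dy .$$
With $y=x_k/S$ we have $f_k'=D(y)/\delta$ and $f_k''=y^2q(y)/(S\delta)$. Since $w_*$ and $\Delta_0$ are small, all values of $y$ used below lie in a fixed compact subinterval of the interior of $H$. There $D$ and $-D'(y)=yq(y)$ are bounded above and away from zero. Hence, with $d=|k'-k|\ge1$,
$$f_k'\asymp\frac1\delta,\qquad|f_k''|\lesssim\frac1\delta,\qquad|f_{k'}'-f_k'|\asymp\frac{d\Delta}\delta,\qquad|f_{k'}''-f_k''|\lesssim\frac{d\Delta}\delta. \tag{6}$$

**Lemma 2:** *(a) Let $\Lambda\ge0$ have period one and mean $\bar\Lambda$. Let $\Psi$ be $C^2$ on an interval $U$ of length $O(1)$, with $|\Psi'|\gtrsim\lambda$ and $|\Psi''|\lesssim\lambda$. Then*
$$\int_U\Lambda(\Psi)=\bar\Lambda\{|U|+O(1/\lambda)\}.$$

*(b) Let $z\in E'$ and $\Delta\le w\le w_*$. If the functions $\Lambda_k\ge0$ have period one and means at most $\bar\Lambda$, then*
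$$\operatorname{Av}\sum_{k:\,|x_k-Sz|\le2w}\Lambda_k\{f_k(S)\}\lesssim\bar\Lambda\,w/\Delta .$$

Proof. (a) The function $F(t)=\int_0^t(\Lambda-\bar\Lambda)$ satisfies $|F|\le\bar\Lambda$. Integration by parts gives
$$\int_U\{\Lambda(\Psi)-\bar\Lambda\}=\Big[\frac{F(\Psi)}{\Psi'}\Big]_{\partial U}+\int_U\frac{F(\Psi)\Psi''}{\Psi'^2}=O(\bar\Lambda/\lambda).$$

(b) Split $\mathcal S$ into intervals with lengths in $[\delta,2\delta]$. On each of them only $O(w/\Delta)$ strikes enter the sum, because $\delta\le\Delta\le w$. By (a) and (6), each strike contributes $O(\bar\Lambda\delta)$ to the integral. ■

### 5.2 Proof of Theorem 1

Let $\tilde q\in\mathcal Q$, and let $\mathrm{TV}_S$ be the total variation distance between the laws of the quotes under $q$ and $\tilde q$. Under $q$, an honest band contains both kernels with probability at least $1-2\alpha-\mathrm{TV}_S$. Therefore
$$\mathsf E_{q,S}\{\overline{\mathcal K}(z)-\underline{\mathcal K}(z)\}\ge(1-2\alpha-\mathrm{TV}_S)\,|\tilde q(z)-q(z)|/p(z). \tag{7}$$
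We obtain $\tilde q$ by adding to $c$ a smooth function supported in the interior of $H$. This preserves the mass and the mean of $q$. By (A2), $\tilde q\in\mathcal Q$ whenever the added function has a small $C^4$ norm. Below, $\kappa>0$ is a small constant.

*The strike grid.* Add $\kappa\Delta^4\chi(z)\sin(\pi Sz/\Delta)$, where $\chi$ is a smooth cutoff equal to one near $E$. No price at a listed strike changes, so $\mathrm{TV}_S=0$. Moreover $\int_E|\tilde q-q|\gtrsim\Delta^2$. By (7), the expected area is $\gtrsim\Delta^2$ for every $S$.

*The tick.* Fix a smooth $\psi$ supported in $[-1,1]$ with $0\le\psi\le1$ and $\psi''(0)\ne0$. For $z\in E$ put
$$\tilde c=c+\kappa w^4\psi\{(\cdot-z)/w\}. \tag{8}$$
Then $|\tilde q(z)-q(z)|\asymp\kappa w^2$. Each $f_k$ increases by at most $g=2\kappa w^4/\delta$, and it changes only if $|x_k-Sz|\le2w$.

Couple the two experiments through the same errors. The probability that some quote at $x_k$ changes is at most $\Lambda_k(f_k)$, where
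$$\Lambda_k(t)=\sum_{i=1}^m\mathsf P\big(\lfloor t+g+e_{ki}/\delta\rfloor\ne\lfloor t+e_{ki}/\delta\rfloor\big).$$
This function has period one and mean at most $mg$. For $w\ge\Delta$, Lemma 2(b) gives $\operatorname{Av}\mathrm{TV}_S\lesssim\kappa nw^5/\delta$.

Take $w=(\delta/n)^{1/5}$. If $w<\Delta$, the first step already gives $\mathcal A(q)\gtrsim w^2$. Otherwise choose $\kappa$ so that $\operatorname{Av}\mathrm{TV}_S\le(1-2\alpha)/2$. Averaging (7) over $S$ and integrating over $z$ gives $\mathcal A(q)\gtrsim w^2$.

*Gaussian errors.* Let $s>0$ and $\pi_j(t)=\mathsf P(\lfloor t+s\varepsilon\rfloor=j)$. Then $\pi_j'(t)=s^{-1}\mathsf E[\varepsilon;\lfloor t+s\varepsilon\rfloor=j]$. By Cauchy–Schwarz, the Fisher information $\mathcal I(t)=\sum_j\pi_j'^2/\pi_j$ is at most $s^{-2}$.

For $s\le1$ a better bound holds. The terms with $j\ne\lfloor t\rfloor$ sum to at most $s^{-2}\mathsf E[\varepsilon^2;|\varepsilon|\ge\|t\|/s]$. The remaining term obeys the same bound up to a constant, since $\mathsf E\varepsilon=0$ and $\pi_{\lfloor t\rfloor}(t)\ge\mathsf P(0<\varepsilon<1/2)$. Integrating over $t$, we obtain for all $s>0$
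$$\int_0^1\mathcal I(t)\,dt\lesssim\frac1{s(1+s)}.$$
For $0\le h\le g$, Cauchy–Schwarz also gives
$$\sum_j\big\{\pi_j(t+h)^{1/2}-\pi_j(t)^{1/2}\big\}^2\le\frac g4\int_0^g\mathcal I(t+h')\,dh'.$$
The right side has period one in $t$ and mean $O(g^2/\{s(1+s)\})$. The squared Hellinger distance is subadditive over independent observations and dominates $\mathrm{TV}_S^2$. For $w\ge\Delta$, Lemma 2(b) therefore gives
$$\operatorname{Av}\mathrm{TV}_S^2\lesssim\frac{\kappa^2nw^9}{\sigma(\sigma+\delta)}.$$
Take $w=\{\sigma(\sigma+\delta)/n\}^{1/9}$ and conclude as in the preceding step. ■

### 5.3 Proof of Theorem 3

If $\eta\ge6\delta$, every strip meets at least $w/\Delta$ vertical lattice lines, each in at least $\eta/(6\delta)$ lattice points. The exceptional set is then empty for $a_0\le1/6$.

Assume now that $\eta<6\delta$. By splitting $\mathcal S$ we may also assume $\sqrt\delta\le|\mathcal S|\le2\sqrt\delta$. From $w^4\le\eta<6\delta$ and $\delta\le\Delta$ we obtain
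$$w^2\lesssim|\mathcal S|,\qquad\delta\le(\delta\Delta)^{1/2}=w^{5/2}\theta^{-1/2},\qquad\log(2w/\Delta)\lesssim\log(1/w). \tag{9}$$
In particular $|\mathcal S|\le2w^{5/4}$.

**Case 1: $w^2\le\Delta$.** Fix $z\in E'$ and $S_0\in\mathcal S$. Consider the strikes with $|x_k-S_0z|\le w/2$. Their number is $L\asymp w/\Delta$. Since $|\mathcal S|\le2w^{5/4}$ and $w$ is small, they satisfy $|x_k-Sz|\le w$ for all $S\in\mathcal S$.

Put $G=\eta/(3\delta)<2$, $J=\pm(G,2G)$ and $\phi(t)=\#\{j\in\mathbb Z:j-t\in J\}$. Summing over these $L$ strikes,
$$Z^\pm(S,z)\ge Z_0(S):=\sum_k\phi\{f_k(S)\}.$$
The function $\phi$ has period one and mean $G$, and $\phi\le2$. By Lemma 2(a),
$$\operatorname{Av}\phi(f_k)=G\{1+O(\sqrt\delta)\},\qquad\operatorname{Av}\phi(f_k)^2\lesssim G. \tag{10}$$

Now take $d=|k'-k|\ge1$ and put $\Psi=f_{k'}-f_k$. Cover $\mathcal S$ by consecutive intervals $U$ on each of which $f_k$ increases by exactly one. They have length $\asymp\delta$ and total length $|\mathcal S|+O(\delta)$. By (6), on each $U$ we have $1/f_k'=\{1+O(\delta)\}|U|$, and $\Psi$ varies by at most $aw$ for a constant $a$.

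Define $\phi^*$ like $\phi$, with $J$ enlarged by $aw$ at both ends, and put
$$\Lambda(y)=\int_0^1\phi(t)\phi^*(t+y)\,dt .$$
This function has period one and mean $G(G+2aw)$. For $S,S'\in U$ we have $\phi\{f_{k'}(S)\}\le\phi^*\{f_k(S)+\Psi(S')\}$. Substitute $t=f_k(S)$ and then average over $S'\in U$. This gives
$$\int_U\phi(f_k)\phi(f_{k'})\le\{1+O(\delta)\}\int_U\Lambda(\Psi).$$
Sum over $U$ and apply Lemma 2(a) with $\lambda=d\Delta/\delta$. Since $w/G\le3\delta/w^3=3w^2/(\theta\Delta)\le3/\theta$, we find
$$\operatorname{Av}\phi(f_k)\phi(f_{k'})\le G^2\Big\{1+O\Big(\frac1\theta+\frac{\sqrt\delta}{d\Delta}\Big)\Big\}. \tag{11}$$

Combining (10) and (11),
$$\frac{\operatorname{Av}(Z_0-LG)^2}{(LG)^2}\lesssim\frac1{LG}+\frac1\theta+\frac{\sqrt\delta}{w}\log\frac{2w}\Delta .$$
Here $LG\asymp w\eta/(\delta\Delta)\ge\theta$, and
$$\sqrt\delta/w=\theta^{-1/2}w^{3/2}\Delta^{-1/2}\le\theta^{-1/2}w^{1/2}.$$
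By (9), the relative mean square is $O(\theta^{-1/2})$. Chebyshev's inequality and integration over $z$ prove the theorem in this case.

**Case 2: $w^2>\Delta$.** Write
$$\Phi(S,z)=(Sz,Sc(z)),\qquad\Gamma_{S,z}(t)=S\{c(z+t/S)-c(z)\},\quad|t|\le w.$$
Thus $\Phi$ is the base point of the strip, and $\Gamma$ is the curve seen from that point. The Jacobian of $\Phi$ has modulus $SD(z)\asymp1$. The map $\Phi$ is injective, since $\rho(z)=c(z)/z$ has derivative $-D(z)/z^2<0$.

*Step 1: nearby strips contain translates of one strip.* Direct differentiation gives
$$\partial_z\Gamma=S\{c'(z+t/S)-c'(z)\}=O(w),$$
$$\partial_S\Gamma=c(z+t/S)-c(z)-(t/S)\,c'(z+t/S)=O(w^2).$$
For a small constant $\kappa$, define the rectangle
$$R=R(S_0,z_0)=\{(S,z):|S-S_0|\le\kappa w^2,\ |z-z_0|\le\kappa w^3\}.$$
On $R$ we have $|\Gamma_{S,z}-\Gamma_0|\le\eta/9$, where $\Gamma_0=\Gamma_{S_0,z_0}$. Hence, for $(S,z)\in R$,
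$$\mathcal T^\pm(S,z)\supset\Phi(S,z)+\mathcal T_0, \tag{12}$$
where $\mathcal T_0=\{(t,y):|t|\le w,\ 4\eta/9<\pm\{y-\Gamma_0(t)\}<5\eta/9\}$.

*Step 2: most translates contain enough points.* Let $\tau$ be uniform on $\mathbb R^2/\mathbb L$ and let $W(\tau)=\#\{\mathbb L\cap(\tau+\mathcal T_0)\}$. Put $G_0=\eta/(9\delta)<1$. Unfolding the integrals over the torus gives
$$\mu:=\mathsf EW=\frac{2wG_0}\Delta\gtrsim\theta,\qquad\mathsf EW^2=\frac1{\delta\Delta}\sum_{v\in\mathbb L}|\mathcal T_0\cap(\mathcal T_0-v)|.$$
Write $v=(d\Delta,j\delta)$. The vectors with $d=0$ contribute $\mu$. For fixed $d$ with $0<|d|\le2w/\Delta$, the contribution is
$$\frac1\Delta\int_{U_d}\sum_j\big(G_0-|\Psi_d(t)-j|\big)_+dt,\qquad\Psi_d(t)=\frac{\Gamma_0(t+d\Delta)-\Gamma_0(t)}\delta,$$
where $U_d$ is an interval of length $2w-|d|\Delta$.

The integrand is a periodic function of $\Psi_d$ with mean $G_0^2$. Since $\Gamma_0''\asymp1$ and $\Gamma_0'''=O(1)$, Lemma 2(a) applies with $\lambda=|d|\Delta/\delta$. Using $\sum_{d\ne0}|U_d|\le4w^2/\Delta$, we obtain
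$$\mathsf EW^2\le\mu+\mu^2\Big\{1+O\Big(\frac\delta{w^2}\log\frac{2w}\Delta\Big)\Big\}.$$
By (9), $\operatorname{Var}W\lesssim\mu^2\theta^{-1/2}$. The $\mathbb L$-periodic set $\mathcal N=\{\tau:W(\tau)<\mu/2\}$ therefore has measure $O(\delta\Delta\,\theta^{-1/2})$ in each lattice cell.

*Step 3: from translations to index levels.* Let $\mathcal B$ be the exceptional set in the theorem, with $a_0\le1/9$. By (12), $\Phi(\mathcal B\cap R)\subset\mathcal N$.

The difference $(v_1,v_2)$ of any two points of $\Phi(R)$ satisfies, for a constant $a$,
$$|v_1|\le aw^2,\qquad|v_2-\rho(z_0)v_1|\le aw^3. \tag{13}$$
Let $M(z_0)$ be the number of $v\in\mathbb L$ that satisfy (13). Each coset of $\mathbb L$ meets $\Phi(R)$ at most $M(z_0)$ times. Consequently
$$|\mathcal B\cap R(S_0,z_0)|\lesssim M(z_0)\,\delta\Delta\,\theta^{-1/2}. \tag{14}$$

We now integrate $M$ over $z_0$ in a small neighborhood of $E'$. The vectors with $v_1=0$ contribute $O(1+w^3/\delta)$. For $v_1=d\Delta\ne0$, the number of admissible $v_2$ is a periodic function of $d\Delta\rho(z_0)/\delta$ with mean $2aw^3/\delta$. Lemma 2(a), with $\lambda=|d|\Delta/\delta\ge1$, bounds its integral by $O(w^3/\delta)$. Since $w^2>\Delta$,
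$$\int M(z_0)\,dz_0\lesssim1+\frac{w^2}\Delta\cdot\frac{w^3}\delta\lesssim\theta .$$

Finally, integrate (14) over all $(S_0,z_0)$ for which $R$ meets $\mathcal S\times E'$. By (9), the range of $S_0$ has length $O(|\mathcal S|)$. Each point of $\mathcal B$ is counted with weight $|R|=4\kappa^2w^5$. Hence
$$w^5|\mathcal B|\lesssim|\mathcal S|\,\theta\,\delta\Delta\,\theta^{-1/2}=w^5|\mathcal S|\,\theta^{-1/2}.\qquad■$$

### 5.4 Proof of Theorem 2

Put $\ell=\log n$. For a large constant $K$, chosen below, let
$$w_0=\max\big[\Delta,\ (\delta\Delta)^{1/5},\ K\{\sigma(\sigma+\delta)\Delta\,\ell^{3/2}\}^{1/9}\big].$$
We use the scales $w_i=2^iw_0\le w_*$. At scale $w$ put $g=w^4/\delta$ and $\eta=\max(w^4,\sigma)$.

*Separating blocks.* Fix $S$ and write $T_I^\pm=\sum_{k\in I}\lfloor f_k\pm g+s\varepsilon_k\rfloor$. Say that $I$ *separates upward* at scale $w$ if there is a number $t$ with
$$\mathsf P(T_I>t)\le n^{-5},\qquad\mathsf P(T_I^+\le t)\le n^{-5}.$$
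Downward separation is defined symmetrically, using $T_I^-$.

There are at most $n^3$ combinations of block, scale and direction. So, outside an event of probability $n^{-2}\lesssim\Delta^2$, every separating block has its observed sum on the likely side of its threshold $t$. We work outside that event.

The law of $T_I$ is stochastically increasing in each price. If $I$ separates upward and $\tilde C_S-C_S\ge w^4$ at its strikes, then $\mathsf P_{\tilde q,S}(T_I\le t_I)\le n^{-5}$, and (3) rejects $\tilde q$. The downward case is the same.

Call $w$ *good* for $(S,z)$ if each of the four windows of Lemma 1 contains a block that separates upward and a block that separates downward. For accepted $\tilde q$, the function $\tilde C_S-C_S$ then cannot stay above $w^4$, or below $-w^4$, on a whole window. By continuity and Lemma 1, the width of the band at $z$ is $O(w^2)$.

*Means and deviations.* Let $s>0$. Define $v(t)=\exp\{-\|t\|^2/(2s^2)\}$ if $s\le1$, and $v(t)=s^2$ if $s>1$. This function has period one and mean $O\{s(1+s)\}$. We claim that $X=\lfloor t+s\varepsilon\rfloor-\lfloor t\rfloor$ satisfies
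$$\log\mathsf E\,e^{\lambda(X-\mathsf EX)}\lesssim\lambda^2v(t),\qquad|\lambda|\le1. \tag{15}$$
For $s>1$ this follows from $|X-s\varepsilon|\le1$. For $s\le1$, the event $|X|\ge j\ge1$ forces $s|\varepsilon|\ge\|t\|+j-1$. Its probability is at most $2v(t)e^{-(j-1)^2/2}$. Thus $\mathsf EX^2e^{|X|}\lesssim v(t)$, and (15) follows from $e^x\le1+x+x^2e^{|x|}$.

Let $I$ consist of all strikes in one window, and put
$$V=\sum_{k\in I}\{v(f_k)+v(f_k+g)+v(f_k-g)\}.$$
By (15) and Chernoff's bound, there is a constant $a_1$ such that each of $T_I,T_I^+,T_I^-$ lies within $a_1(\sqrt{V\ell}+\ell)$ of its mean with probability at least $1-n^{-5}$.

For the means, we have
$$\mathsf ET_I^+-\mathsf ET_I=\sum_{k\in I}\sum_{j\in\mathbb Z}\mathsf P(j-f_k-g\le s\varepsilon<j-f_k).$$
Suppose that $(x_k,j\delta)$ lies in the upper strip over this window. If $g\ge s$, the interval in this probability contains $[-s/3,s/3]$. If $g<s$, it has length $g$ and lies in $[-s,s]$. In both cases the probability is $\gtrsim w^4/\eta$. The lower strip is treated symmetrically. Hence, whenever both strips over the window satisfy
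$$Z^\pm\ge a_0w\eta/(\delta\Delta), \tag{16}$$
we have $\pm(\mathsf ET_I^\pm-\mathsf ET_I)\gtrsim\theta$.

It follows that there are constants $a_2>0$ and $a_3\ge1$ such that $I$ separates in both directions if (16) holds and
$$V\le a_2\theta^2/\ell,\qquad\theta\ge a_3\ell. \tag{17}$$

*Scales with few lattice points.* Choose $K^9=12a_3$. If $\theta<a_3\ell$, then
$$w^4=\frac{w^9}{\theta\delta\Delta}\ge12\,\sigma\sqrt\ell .$$
The same inequality holds at every scale if $\sigma=0$. In either case $\eta=w^4$, and $|s\varepsilon_k|<g/3$ with probability at least $1-n^{-5}$.

On that event, a lattice point $(x_k,j\delta)$ in the upper strip satisfies $f_k+s\varepsilon_k<j<f_k+g+s\varepsilon_k$. So the single strike $\{k\}$ separates upward, with $t=j-1$. A lattice point in the lower strip likewise gives downward separation. Here (16) alone suffices.

*Summing over scales.* By Theorem 3, condition (16) fails in one of the four windows for a proportion $O(\theta^{-1/2})=O\{(w_0/w)^{5/2}\}$ of $(S,z)\in\mathcal S\times E$. For $\sigma>0$, Lemma 2(b) and Markov's inequality show that the bound on $V$ in (17) fails for a proportion
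$$\lesssim\frac{\ell\,s(1+s)\,w}{\Delta\,\theta^2}=\frac{\ell\,\sigma(\sigma+\delta)\Delta}{w^9}\lesssim(w_0/w)^9.$$
Thus the scale $w_i$ fails to be good for a proportion $O(2^{-5i/2})$ of $(S,z)$.

If $w_{i+1}$ is the first good scale, then $w_i$ is not good and the width is $O(w_i^2)$. If no scale is good, the width is still $O(1)$, and the largest scale is $\asymp1$. Therefore
$$\mathcal A(q)\lesssim\Delta^2+w_0^2+\sum_{i\ge0}4^iw_0^2\,2^{-5i/2}\lesssim w_0^2,$$
which is (4).

For (5), start instead from
$$w_0=\max\big[\Delta,\ (a_3\delta\Delta\ell)^{1/5},\ \{\sigma(\sigma+\delta)\Delta\ell\}^{1/9}\big].$$
Then $\theta\ge a_3\ell$ at every scale, and the same summation applies. ■

### 5.5 Proof of Theorem 4

Let $\tilde q$ be accepted and put $u=\tilde C_S-C_S$. Let $\xi_k$ be the fractional part of $f_k$. Since $\tilde q$ reproduces all quotes,
$$-\delta\xi_k\le u(x_k)<\delta(1-\xi_k). \tag{18}$$
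Lemma 1 with $w=\max(\Delta,\delta^{1/4})$ gives the bound $\Delta^2+\delta^{1/2}$. This proves the theorem for $\delta\le\Delta^2$.

Let $\delta>\Delta^2$. Put $\beta=(\delta/\Delta^2)^{1/3}>1$ and choose a prime $b\in(\beta,2\beta]$. Take $w=K(\delta\Delta)^{1/6}$ with $K$ a large constant. Since $\delta\le\Delta$, we have $w/\Delta\ge K\beta^2$.

The function $F(t)=C_S(t\Delta)/\delta$ satisfies $F''\asymp\beta^{-3}$. Over the middle half of any window, $F'$ therefore increases by at least $2/b$. So $F'(t_0)=a/b$ at some point $t_0$ there, with $a$ an integer not divisible by $b$.

The $b$ consecutive integers $k$ nearest to $t_0$ correspond to strikes in the window. They satisfy
$$F(k)=F(t_0)+a(k-t_0)/b+O(1/\beta).$$
As $ak$ runs through all residues modulo $b$, one of them has $\xi_k\lesssim1/\beta$ and one has $1-\xi_k\lesssim1/\beta$. Now $\delta/\beta=w^4/K^4$. For large $K$, (18) and continuity give a point of the window with $|u|\le w^4$. Lemma 1 bounds the width by $O(w^2)=O\{(\delta\Delta)^{1/3}\}$. ■

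### 5.6 Proof of Theorem 5

Here $c(z)=(2-z)^2/4$ on $H$. For $x_k\in H$ we thus have $f_k=j^2\Delta^2/(4\delta)$, where $j=2/\Delta-k$ is an integer.

(i) All these $f_k$ are integers. The nonnegative perturbation (8), with $w=\delta^{1/4}$ and small $\kappa$, changes no quote. By (7), the expected width is $\gtrsim\delta^{1/2}$ at every $z\in E$. The first step of Section 5.2 supplies the term $\Delta^2$. Theorem 4 gives the matching upper bound.

(ii) Now $f_k=j^2/P$. Since $P\equiv3\pmod4$, a nonzero residue $-t$ is a square modulo $P$ exactly when $t$ is not. The smallest value of $\xi_k$ is therefore $0$, and the largest is $1-\nu(P)/P$. Put $w=\{\Delta^2\nu(P)\}^{1/4}$, so that $\delta\nu(P)/P=w^4/4$.

For $\kappa<1/4$, the perturbation (8) changes no quote. By (7), the expected width is $\gtrsim w^2=\Delta\sqrt{\nu(P)}$ at every $z\in E$.

Conversely, both extreme values of $\xi_k$ occur among any $P$ consecutive strikes in $H$. Since $P\Delta\le\Delta^{1/2}\le w$, they occur in every window. By (18), each window contains a strike with $u\ge0$ and a strike with $u<w^4/4$, and hence a point with $|u|\le w^4$. Lemma 1 shows that the block band has width $O(w^2)$ throughout $E$. ■
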